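\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\tr}{\mathrm{tr}\,}

\title{\bf The Upper Spectral Edge of the Coupled Graph Laplacian: a Two-Thirds Law and a Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what the maximum trace problem for the coupled graph Laplacian detects in a large dataset. For $n$ points sampled from a $d$-dimensional manifold and joined at distance $\e,$ the maximum is computed to second order, down to polylogarithmic mean degree. The answer is the value of a nonlinear minimax problem on the unit tangent bundle, in which geometry, a weak disagreement of the two modalities, and sampling noise compete. The threshold is $n\e^{d+3}\asymp1.$ Below it, the correction is an explicit multiple of $(n\e^{d})^{-2/3},$ and the maximum points concentrate where the density is least. At and above it, on a generic manifold, they are captured by small subpopulations. The results include the upper spectral edge of the ordinary normalized Laplacian of a random geometric graph.
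\end{abstract}
\begin{small}\textbf{Keywords:} Manifold alignment; Multi-omics integration; Graph Laplacian; Random geometric graph; Spectral edge; Intrinsic freeness.
\end{small}

\section{Introduction}

Single-cell experiments describe one population through several molecular layers. A common way to combine the layers is to build a neighborhood graph for each and to embed the cells by minimizing a Laplacian energy \cite{BN}. This practice rests on limit theorems. The lowest eigenvectors of a graph Laplacian converge to eigenfunctions of a weighted Laplace--Beltrami operator \cite{GGHS,CG}, and continuum limits are also known for two modalities \cite{TW}. One therefore knows what a minimizing embedding measures.

Kukushkin, Arbatskiy, Balandin and Churov \cite{K} couple two graph Laplacians into the complex matrix $L=L_1+iL_2$ and propose to use the maximum of $|\tr X^*LX|$ together with the minimum. They expect the maximum to act as a microscope for subpopulations which the minimum smooths away, and they suggest the distance between the extremal points as an indicator of heterogeneity. These interpretations are heuristic. To decide them one needs a limit theorem at the opposite end of the spectrum.

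The existing theory does not reach that end, where the eigenvectors oscillate on the scale of the bandwidth $\e.$ The papers \cite{KG,AABR} treat a fixed kernel, and \cite{FZ} gives norm bounds in high dimension. Lebeau and Michel \cite{LM} develop a semiclassical calculus for the ball average, which we use, but at the relevant edge they need only a spectral gap, and no sampling is involved. Kumar \cite{Ku} extracts geodesics from wave propagators of graph Laplacians. Standard concentration locates the edge up to $(\log n/D)^{1/2},$ where $D=n\e^d.$ To our knowledge, the true correction has not been found even for a single random geometric graph on a flat torus.

In this paper, we find the correction with its exact constant. It has order $\e^2+D^{-2/3},$ and one minimax formula covers all ratios of these two terms. For example, join two sample points when their distance is less than $\e.$ If $D$ exceeds a power of $\log n$ and $n\e^{d+3}\to0,$ the largest eigenvalue of the normalized Laplacian is
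$$
1+\beta_d+(c_d+o(1))\,(n\e^d\min p)^{-2/3},
$$
where $p$ is the sampling density and $\beta_d,c_d$ are explicit. In this regime the maximizing embedding sees only the most sparsely sampled part of the manifold. When $n\e^{d+3}$ stays away from zero, the microscope effect predicted in \cite{K} does occur. We also show that the distance between the extremal points, in its natural normalization, tends to $\sqrt2$ whether or not the modalities agree.

The exponent $2/3$ has precedents in physics, in self-consistent approximations for systems whose energy is minimal on a sphere of wave vectors \cite{Br,GR}. Our proof rests on the intrinsic freeness theory of \cite{BBH,BH,BCSH}. It also uses the loop argument of Safarov and of Sogge and Zelditch \cite{SZ}, and the Ermakov--Pinney equation \cite{Pi}. The work consists in reducing the graph to a random matrix on a thin frequency shell, proving that this matrix is intrinsically free, and finding the edge of its free model.

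\section{Preliminaries}

Throughout the paper, $(M,g)$ is a closed connected smooth Riemannian manifold of dimension $d\ge2.$ Denote by $SM$ its unit tangent bundle, by $\varphi_t$ the geodesic flow, and by $\mathcal X$ the generator of the flow. The objects $x_1,x_2,\dots$ are independent points of $M$ with a smooth density $p>0.$ The two datasets are the images of $x_1,\dots,x_n$ under embeddings $F_1,F_2$ into Euclidean spaces. The embeddings may depend smoothly on $\e\in[0,1],$ and they induce the metrics
$$
g_1=g+\e h+O(\e^2),\qquad g_2=g-\e h+O(\e^2).
$$
The symmetric tensor $h$ models a hidden disagreement, on the scale at which it competes with the geometry. A single dataset corresponds to $F_1=F_2,\ h=0.$

Let $\eta(r)=\eta_0(r^2)\mathbf 1_{r<1},$ with $\eta_0\ge0$ smooth and $\int_{\mathbb R^d}\eta(|\zeta|)d\zeta=1.$ Let $\hat\eta(|\xi|)$ be its Fourier transform. We assume that $\hat\eta$ attains its minimum at a single point $k>0,$ and that
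$$
\beta:=-\hat\eta(k)>0,\qquad \kappa:=\hat\eta''(k)/2>0.
$$
For the indicator kernel we have $\hat\eta''+(d+1)\hat\eta'/r+\hat\eta=0,$ so $\hat\eta^2+\hat\eta'^2$ decreases. Hence the assumption holds, $k$ is the first positive zero of $J_{d/2+1},$ and $\kappa=\beta/2.$ By perturbation, it holds for the truncated heat kernel $\eta_0(s)\propto e^{-s/t}$ with large $t.$

Put $w_j(x,y)=\e^{-d}\eta(\|F_j(x)-F_j(y)\|/\e).$ Let $L_j$ be the graph Laplacian with the weights $w_j(x_i,x_l),\ i\ne l.$ Let $L=L_1+iL_2,$ and let $T$ be the mean of the two degree matrices. Up to a positive factor, $T$ is one of the normalizations allowed in \cite{K}. We use the scales
$$
D=n\e^d,\qquad \theta=\e^2+D^{-2/3},\qquad \ell=\lim_{n\to\infty}\e/\sqrt\theta\in[0,1],
$$
assuming that the limit exists. Thus $\ell=0$ means $n\e^{d+3}\to0,$ and $\ell=1$ means $n\e^{d+3}\to\infty.$ The standing assumptions are as follows.

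\smallskip
\noindent(H1) $\min\{D,1/\e\}\ge(\log n)^{C_0},$ where $C_0=C_0(d)$ is sufficiently large.

\noindent(H2) If $\ell>0,$ then for each $x\in M$ the directions in which a geodesic from $x$ returns to $x$ have measure zero.
\smallskip

\noindent The loop condition holds for metrics without conjugate points and for a residual set of metrics \cite{SZ}. For $\ell=0$ the manifold is arbitrary. All random estimates below hold with probability $1-O(n^{-2}),$ hence almost surely for large $n.$

We use the semiclassical calculus \cite{Z} with parameter $\e,$ where $\Op$ sends real symbols to selfadjoint operators. Put $P=\e\sqrt{-\Delta}.$ The Schur norm of an operator is the larger of the suprema of the row and column integrals of the modulus of its kernel; multiplication operators are allowed. Write $r=\mathrm{dist}(x,y),$ and let $j(r)$ be the mean of $e^{irv_1}$ over the unit sphere. We need four standard kernel estimates \cite{Ho,So,Z}.

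\smallskip
\noindent(A1) For bounded $s,$ we have $\mathbf 1_{[s,s+\e]}(P)(x,x)\le C\e^{1-d}.$

\noindent(A2) There is $q=q(d)$ such that, for a smooth radial $a$ supported in a fixed ball of $\mathbb R^d,$ with inverse Fourier transform $\check a,$
$$
a(P)(x,y)=\e^{-d}\check a(r/\e)+O\big(\|a\|_{C^q}\e^{1-d}(1+r/\e)^{-d-2}\big).
$$
(A3) If $\hat\chi\in C_c^\infty(\mathbb R),\ \delta\to0$ and $\e/\delta\to0,$ the Hadamard parametrix gives
$$
\chi((P-k)/\delta)(x,y)=\e^{-d}\delta\,\{c_\chi\, j(kr/\e)+O(\delta+\delta r/\e)\}.
$$
(A4) There is $t_0>0$ such that, for $|t|\le t_0$ and $a,a_1\in C_c^\infty(T^*M\setminus0),$
$$
\langle e^{it\sqrt{-\Delta}}\Op(a)\delta_x,\Op(a_1)\delta_x\rangle=(2\pi\e)^{-d}\int_{T_x^*M}e^{it|\xi|/\e}c(t,x,\xi,\e)\,d\xi+O(\e^\infty).
$$
Here $c$ is smooth, has compact support in $\xi\ne0,$ and $c(0,x,\xi,0)=a\bar a_1.$
\smallskip

Next, let $\Xi=\Xi_0+Y$ be a Hermitian matrix of size $n_0\le n,$ where $\Xi_0$ is deterministic and $Y$ is a sum of independent centered Hermitian matrices of norm at most $\sigma_2.$ Put
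$$
\mathcal S(Z)=\mathbb E\,YZY,\qquad \sigma^2=\|\mathcal S(1)\|,\qquad \sigma_1^2=\sup_{\|B\|_{HS}=1}\mathbb E|\tr BY|^2 .
$$
Let $\Xi_{\rm free}$ be the matrix of semicircular elements with the same mean and covariance, and let $\mathbf E$ be the entrywise noncommutative expectation. We use the following facts.

\smallskip
\noindent(B1) With probability $1-O(n^{-2}),$ the Hausdorff distance between the spectra of $\Xi$ and $\Xi_{\rm free}$ is at most $C(\sqrt{\sigma\sigma_1}+\sigma^{2/3}\sigma_2^{1/3}+\sigma_2)\log n$ \cite[Theorems 2.2, 2.4]{BCSH}.

\noindent(B2) For $\phi\in C_c^\infty(\mathbb R),$ we have \cite{BBH,BH}
$$
|\mathbb E\,\tr\phi(\Xi)-\tr\mathbf E\phi(\Xi_{\rm free})|\le C_\phi n_0(\sigma^2\sigma_1^2+\sigma^2\sigma_2+\sigma_2^3\log n).
$$
(B3) We have $\lambda_{\max}(\Xi_{\rm free})=\inf_{Z>0}\lambda_{\max}(Z^{-1}+\Xi_0+\mathcal S(Z))$ \cite{Le}. For $\lambda$ outside the spectrum, $Z=\mathbf E(\lambda-\Xi_{\rm free})^{-1}$ is invertible and satisfies $Z^{-1}+\Xi_0+\mathcal S(Z)=\lambda$ \cite{HT}.
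\smallskip

Finally, for a real $z\in C(SM)$ and $(x,v)\in SM,$ consider the operator
$$
B_z=-\kappa\partial_t^2+z(\varphi_{\ell t}(x,v))\quad\text{in }L^2(\mathbb R).
$$
Inequalities for $B_z$ are meant for all $(x,v).$ We call $z$ admissible if $B_z\ge\gamma$ for some $\gamma>0.$ In that case we define $\mathcal G(z)(x,v)=2\kappa B_z^{-1}(0,0)$ through the Green function. A prime on a function on $SM$ denotes the derivative $\ell\mathcal X.$

\begin{lemma}\label{L1}
The relations $\mathcal G(z)=u^2,\ z=\kappa(u''/u+u^{-4})$ define a bijection between admissible $z$ and positive $u$ with $u,u',u''\in C(SM).$ The map $\mathcal G$ is convex. If $B_z\ge\gamma>0$ and $z\le C_1,$ then $\mathcal G(z)\le2\sqrt{\kappa C_1}/\gamma.$
\end{lemma}
\begin{proof}
Given $u,$ we have $-\partial_t^2+u''/u\ge0,$ so $z$ is admissible. The functions $u\exp(\pm\int u^{-2}dt)$ solve $B_z\phi=0,$ decay at opposite ends, and have Wronskian $2.$ Hence $\mathcal G(z)=u^2.$

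Conversely, an admissible $z$ has two positive solutions decaying at opposite ends. Normalize their Wronskian to $2$ and call their product $u^2.$ They then have the above form, which gives the equation for $u.$ The forms of $B_z$ are uniformly coercive on $H^1(\mathbb R),$ and their bounded potentials depend continuously on $(x,v),$ locally uniformly in $t.$ Therefore $u$ is continuous. So is $u'',$ by the equation, and then $u',$ by Taylor's formula.

Convexity follows from the operator convexity of the inverse. For $\phi=B_z^{-1}(0,\cdot),$ the maximum principle gives $\phi(t)\ge\phi(0)e^{-|t|\sqrt{C_1/\kappa}}.$ Thus $\phi(0)=\langle B_z\phi,\phi\rangle\ge\gamma\sqrt{\kappa/C_1}\,\phi(0)^2.$ This yields the last claim.
\end{proof}

\section{The large-sample limit of extremal trace problems}

Fix $m,$ and let $\mathfrak M=\{X\in\mathbb C^{n\times m}:X^*TX=I_m,\ X^*\mathbf 1=0\}.$ Following \cite{K}, consider the problems
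$$
\mathrm{PI})\ \ \min_{X\in\mathfrak M}|\tr X^*LX|,\qquad \mathrm{PII})\ \ \max_{X\in\mathfrak M}|\tr X^*LX|.
$$
Let $\mathfrak A$ and $\mathfrak B$ be any solutions of PI and PII; uniqueness is not needed. The location of an embedding $X$ with rows $X_i$ is described by the probability measure $\nu_X=m^{-1}\sum_iT_{ii}\|X_i\|^2\delta_{x_i}.$

The limit has two ingredients. The first is the potential
\begin{multline}\label{V}
V(x,v)=-\frac{\beta\mu}2\frac{\Delta p}p+\frac{\beta\mu}6\mathrm{Scal}-\frac\kappa6\mathrm{Ric}(v,v)-\frac{\kappa k^2}4h(v,v)^2\\
+\frac1{48}\sum_{j=1}^2\int_{T_xM}(\beta+\cos k\langle v,\zeta\rangle)\,|\mathrm{II}_j(\zeta,\zeta)|^2\,\frac{\eta'(|\zeta|)}{|\zeta|}\,d\zeta .
\end{multline}
Here $\mu=-\hat\eta''(0),$ the derivative $\eta'$ is distributional, and $\mathrm{II}_j$ is the second fundamental form of $F_j$ at $\e=0.$ The second is a collision operator, which describes the scattering of a wave by the randomness of the sample:
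$$
\mathcal Bf(x,v)=\frac{(1-\ell^2)^{3/2}\beta^2}{2\kappa\,p(x)}\Big(\frac k{2\pi}\Big)^{d-1}\int_{S_xM}\big(1-\hat\eta(k|v-v_1|)\big)^2f(x,v_1)\,dv_1,
$$
where $dv_1$ is the surface measure. For real $U\in C(SM)$ and $b\in C(M),$ define
\begin{equation}\label{Lam}
\Lambda(U)=\inf_{0<u\in C^\infty(SM)}\ \max_{SM}\Big\{U+\kappa\ell^2\frac{\mathcal X^2u}u+\frac\kappa{u^4}+\mathcal B(u^2)\Big\},
\end{equation}
$$
\mathcal E(b)=\max_{\tau\in\mathbb R}\ \Lambda\Big(b+\ell^2V+\frac{1+\beta}2(\tau\ell\,\tr h-\tau^2)\Big).
$$
Smooth functions are dense in the class of $u$ in Lemma \ref{L1}: approximate uniformly and mollify along the flow. Therefore
\begin{equation}\label{Lam2}
\Lambda(U)=\inf_{z\ \text{admissible}}\ \max_{SM}\{U+z+\mathcal B\mathcal G(z)\}.
\end{equation}

\begin{theorem}\label{T1}
Assume (H1) and (H2). Almost surely,
\begin{equation}\label{main}
\frac{|\tr\mathfrak B^*L\mathfrak B|}{\sqrt2\,m}=1+\beta+\theta\,\mathcal E(0)+o(\theta),
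\end{equation}
and every weak limit point $\nu$ of the measures $\nu_{\mathfrak B}$ satisfies
\begin{equation}\label{sub}
\int b\,d\nu\le\mathcal E(b)-\mathcal E(0),\qquad b\in C(M).
\end{equation}
Moreover, the $m$-th largest eigenvalue of the normalized Laplacian $T^{-1}(L_1+L_2)/2$ equals $1+\beta+\theta\Lambda(\ell^2V)+o(\theta).$
\end{theorem}

The proof occupies Subsections 3.1--3.3. In Subsection 3.4 we evaluate the formula and draw the consequences.

\subsection{The reduction to a thin frequency shell}

Let $K_j$ be the integral operator in $L^2(M)$ with kernel $w_j.$ Put
$$
K=(K_1+K_2)/2,\qquad K_-=(K_2-K_1)/2,\qquad H=\hat\eta(P)+\beta .
$$
Note that $H$ is comparable to $\min\{(P-k)^2,1\}.$ Let $E$ be the range of $\mathbf 1_{[0,k_0]}(P),$ where the constant $k_0>3k$ is chosen below. We identify $SM$ with the shell $\{|\xi|=k\}$ by $\xi=kv.$

\begin{lemma}\label{L2}
We have $Kp=p+O(\e^2)$ in $C^\infty(M).$ As maps from $E$ to any semiclassical Sobolev space,
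$$
K+\beta\frac{Kp}p=H-\e^2\Op(\tilde V)+O(\e^3),\qquad \frac{K_-p}p-K_-=\e\,\Op(\tilde h)+O(\e^2),
$$
where $\tilde V,\tilde h$ are real symbols equal on the shell to $V$ and $\frac{1+\beta}2\tr h.$
\end{lemma}
\begin{proof}
Consider operators $f\mapsto\int\mathfrak k_\e(x,\zeta)f(\exp_x\e\zeta)d\zeta,$ where the compactly supported distribution $\mathfrak k_\e(x,\cdot)$ depends smoothly on $(\e,x).$ After a frequency cutoff, such an operator is pseudodifferential, with a full expansion in $\e$ and principal symbol $\int\mathfrak k_0e^{i\langle\xi,\zeta\rangle}d\zeta$ (apply it to $e^{ix\xi/\e}$ in a chart, as in \cite[Lemma 2]{LM}). The $K_j$ have this form, so it suffices to identify the terms in the $L^2$ operator norm.

Let $\Theta_x=1-\frac16\mathrm{Ric}(\zeta,\zeta)+O(|\zeta|^3)$ be the volume density in normal coordinates at $x.$ Let $M_rf(x)$ be the mean of $\Theta_x^{1/2}f$ at $\exp_xrv$ over $v\in S_xM.$ These operators are uniformly bounded in $L^2$ by Liouville's theorem. Put $\Delta_0=\partial_r^2+(d-1)r^{-1}\partial_r.$ For radial $\phi$ we have
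$$
\Delta(\Theta_x^{-1/2}\phi)=\Theta_x^{-1/2}(\Delta_0+Q_x)\phi,\qquad Q_x=\Theta_x^{1/2}\Delta\Theta_x^{-1/2}=\mathrm{Scal}/6+O(r).
$$
By duality, $\Delta_0M_r=-M_r\Delta_1+O(r),$ where $\Delta_1=-\Delta+\mathrm{Scal}/6.$ The operator $j(r\sqrt{\Delta_1})$ solves this equation without the error and has the same initial data. On the subspace $\{\Delta_1\le C\e^{-2}\},$ Gronwall's inequality gives $M_r=j(r\sqrt{\Delta_1})+O(\e^3)$ for $r\le\e.$ Hence the operator with $\mathfrak k_\e=\eta(|\zeta|)\Theta_x^{1/2}(\e\zeta)$ equals, on $E$ and up to $O(\e^3),$
\begin{equation}\label{K0}
\hat\eta(\e\sqrt{\Delta_1})=\hat\eta(P)+\e^2\Op\Big(\frac{\mathrm{Scal}\;\hat\eta'(|\xi|)}{12|\xi|}\Big)+O(\e^3).
\end{equation}
For $K_j$ the weight is $\Theta_x$ instead of $\Theta_x^{1/2},$ and the squared argument of $\eta$ is
$$
g_j(\zeta,\zeta)+\e^2\big\{\pm\tfrac12\nabla h(\zeta,\zeta,\zeta)-\tfrac1{12}|\mathrm{II}_j(\zeta,\zeta)|^2\big\}+O(\e^3).
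$$
The terms of order $\e$ and the cubic terms cancel in the mean over $j.$ Thus $K=\hat\eta(P)+\e^2\Op(s)+O(\e^3),$ where $s$ is the sum of the symbol in \eqref{K0}, the Fourier transform of
$$
-\tfrac1{12}\mathrm{Ric}(\zeta,\zeta)\eta(|\zeta|)-\tfrac1{48}\sum\nolimits_j|\mathrm{II}_j(\zeta,\zeta)|^2\eta'(|\zeta|)/|\zeta|,
$$
and the coefficient of $\e^2$ in $(s_1+s_2)/2,$ where $s_j=(\det g/\det g_j)^{1/2}\hat\eta(|\xi|_{g_j}).$ In particular, $Kp/p=1+\e^2\{\mu\Delta p/(2p)+s(x,0)\}+O(\e^3),$ so that
$$
-\tilde V=s(x,\xi)+\beta s(x,0)+\beta\mu\Delta p/(2p).
$$
At $\xi=kv$ the gradient of $\hat\eta$ vanishes and its Hessian is $2\kappa\,v\otimes v.$ Also $s_j(x,kv)+\beta s_j(x,0)=\e^2\kappa k^2h(v,v)^2/4+O(\e^3).$ Substitution gives \eqref{V}. Finally, $(s_2-s_1)/(2\e)$ tends to $\frac12\tr h$ at $\xi=0$ and to $-\frac\beta2\tr h$ on the shell. This gives the second formula.
\end{proof}

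Introduce the notation
$$
\rho=\sqrt{\frac{\log n}D},\quad \delta=\sqrt\theta\log^2n,\quad A=\frac{P-k}{\sqrt\theta},\quad \Pi=\mathbf 1_{[k-\delta,k+\delta]}(P),\quad N=\frac{\sqrt\theta}{\e^{d}}\Big(\frac k{2\pi}\Big)^{d-1}.
$$
We have $\e\le\sqrt\theta$ and $D^{-1}\le\theta^{3/2}.$ By (H1), $\rho^2=o(\theta),$ and $\rho,\delta,1/N$ are smaller than a large negative power of $\log n.$

Extend a smooth real function $z$ on $SM$ to a symbol in $C_c^\infty(T^*M\setminus0),$ and put $[z]=\Pi\Op(z)\Pi$ on the range of $\Pi.$ Up to $o(1),$ this operator is independent of the extension and lies between $\min z$ and $\max z.$ By uniform approximation, $[z]$ is defined up to $o(1)$ for every continuous $z.$ On the same space, consider the random matrices
\begin{equation}\label{Xi}
\Xi=-\kappa_nA^2+[U]+Y,\qquad \langle Yu,u\rangle=\frac\beta{n\theta}\sum_{i=1}^n(1-\mathbb E)\frac{((1-K)|u|^2)(x_i)}{p(x_i)},
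\end{equation}
where $\kappa_n\to\kappa$ is deterministic. With $c_n=1/(n(n-1)),$ define on $\mathbb C^n$ the forms
$$
\mathcal T_b(f)=c_n\sum_ib(x_i)T_{ii}|f_i|^2,\qquad \mathcal R(f)=\tfrac12c_nf^*(L_2-L_1)f,
$$
$$
\mathcal Q(f)=(1+\beta)\mathcal T_1(f)-\tfrac12c_nf^*(L_1+L_2)f.
$$

\begin{lemma}\label{L3}
Fix $b\in C(M),\ \tau\in\mathbb R,$ and put $U=b+\ell^2V+\frac{1+\beta}2\tau\ell\,\tr h.$ Suppose that the $m$-th largest eigenvalue of $\Xi$ tends almost surely to the same finite limit for every $\kappa_n\to\kappa.$ Then the $m$-th largest eigenvalue of
$\mathcal F=-\mathcal Q/\theta+\tau\mathcal R/\sqrt\theta+\mathcal T_b$
relative to $\mathcal T_1$ tends to this limit almost surely.
\end{lemma}
\begin{proof}
{\it Step 1: concentration.} Let $S$ have Schur norm at most one. Let the linear maps $\Phi_1,\Phi_2:E\to C(M)$ satisfy $\|\Phi_ju\|\le a_j\|u\|$ and $\sup|\Phi_ju|\le\e^{-d/2}a_j'\|u\|.$ The form $y_x(u,u_1)=S(\Phi_1u\,\overline{\Phi_2u_1})(x)$ has norm at most $\e^{-d}a_1'a_2'.$ The functional $y_x(u,\cdot)$ has norm at most $\e^{-d/2}a_2'(|S||\Phi_1u|)(x),$ with mean square at most $C\e^{-d}(a_1a_2')^2\|u\|^2.$ The symmetric bound holds too. The matrix Bernstein inequality \cite{Tr} gives
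\begin{equation}\label{Be}
\Big\|\frac1n\sum_i(1-\mathbb E)y_{x_i}\Big\|\le C\rho(a_1a_2'+a_2a_1')+C\rho^2a_1'a_2'.
\end{equation}
Put $\|f\|_n^2=n^{-1}\sum p(x_i)|f_i|^2$ and $Ju=(u(x_i)/p(x_i))_{i\le n}.$ The Schur norm of $K_-$ is $O(\e).$ The scalar Bernstein inequality for the row sums, together with \eqref{Be}, yields
$$
\mathcal T_1(f)=(1+o(1))\|f\|_n^2,\qquad |\mathcal R(f)|\le C(\e+\rho)\|f\|_n^2\le C\sqrt\theta\|f\|_n^2,
$$
$$
\mathcal T_b(Ju)=\langle bu,u\rangle+o(1)\|u\|^2,\qquad u\in E.
$$

{\it Step 2: the forms on $JE.$} With $w=(w_1+w_2)/2,$ we have
$$
\mathcal Q(f)=c_n\sum_{i\ne l}w(x_i,x_l)\big\{\tfrac\beta2(|f_i|^2+|f_l|^2)+\mathrm{Re}\,f_i\bar f_l\big\}.
$$
For $f=Ju$ this is a $U$-statistic with mean $\langle(K+\beta Kp/p)u,u\rangle.$ The linear term of its Hoeffding decomposition is $\langle\tilde Yu,u\rangle=n^{-1}\sum(1-\mathbb E)y(x_i),$ where
\begin{equation}\label{y}
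y=\beta p^{-2}(Kp)|u|^2+\beta K(|u|^2/p)+2p^{-1}\mathrm{Re}(\bar uKu).
\end{equation}
To bound the degenerate term, partition $M$ into $O(\e^{-d})$ cells of diameter at most $\e,$ so that the balls $O_\iota$ of radius $4\e$ about them have bounded overlap. Let $\|u\|_\iota$ be the Sobolev $H^d$ norm of $u$ on $O_\iota,$ rescaled to unit size. Then $\sup_{O_\iota}|u|\le C\|u\|_\iota,$ and $\e^d\sum_\iota\|u\|_\iota^2\le C\|u\|^2$ on $E.$

The part of the kernel with $x_i$ in the cell $\iota$ takes values in the Hilbert space of Hilbert--Schmidt forms for $\|\cdot\|_\iota.$ Its norm is at most $C\e^{-d}\mathbf 1_{O_\iota\times O_\iota}.$ Take $s=10\log n.$ The number of points in $O_\iota$ has $L^s$ norm $O(D).$ Decoupling, randomization and the Khinchin inequality for chaos of order two \cite[Chapter 3]{PG} therefore bound the $L^s$ norm of the degenerate sum by $Cs\e^{-d}D=Csn.$ Apply Markov's inequality, sum over $\iota,$ and multiply by $c_n.$ The degenerate term is $O(\rho^2)\|u\|^2,$ uniformly on $E.$ The same argument applies to $\mathcal R,$ whose linear term is $O(\rho)$ by \eqref{Be}. By Lemma \ref{L2},
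$$
\mathcal Q(Ju)=\langle(H-\e^2\Op(\tilde V)+\tilde Y)u,u\rangle+o(\theta)\|u\|^2,
$$
$$
\mathcal R(Ju)=\e\langle\Op(\tilde h)u,u\rangle+o(\sqrt\theta)\|u\|^2 .
$$

{\it Step 3: the complement of $JE.$} Let $f^\perp$ be orthogonal to $JE,$ that is, $\sum f_i^\perp\bar u(x_i)=0$ for all $u\in E.$ Choose a radial $a\in C_c^\infty(\mathbb R^d)$ with $\|\check a-\eta\|_{L^1}\le\gamma,$ and take $k_0$ beyond its support. The matrix $a(P)(x_i,x_l)$ annihilates $f^\perp.$ By (A2), the Schur norm of $K-a(P)$ is at most $\gamma+o(1).$ Bernstein's inequality bounds the absolute row sums of the sampled difference by $C\gamma n.$ For small fixed $\gamma,$ we get $\mathcal Q(f^\perp)\ge\frac\beta2\|f^\perp\|_n^2.$

The form $\mathcal Q$ is represented by the matrix
$$
(Qf)_i=\frac1{(n-1)p(x_i)}\sum_{l\ne i}w(x_i,x_l)(\beta f_i+f_l).
$$
Given $x_i$ in the cell $\iota,$ the mean of $(QJu)_i$ is $(J(K+\beta Kp/p)u)_i.$ By Bernstein's inequality in Hilbert space \cite{Pin}, the deviation is at most $C\rho\|u\|_\iota$ for all $u.$ Each cell contains $O(D)$ points. Summing and using Lemma \ref{L2}, we get $\|QJu-JHu\|_n\le C(\rho+\e^2)\|u\|.$ Since $Hu\in E,$ it follows that
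\begin{equation}\label{perp}
\mathcal Q(Ju+f^\perp)\ge\mathcal Q(Ju)+\tfrac\beta4\|f^\perp\|_n^2-o(\theta)\|u\|^2 .
\end{equation}

{\it Step 4: the shell.} By (A1), the constants $(a,a')$ of Step 1 are of order $(\theta^{-1/2},\theta^{-1/4})$ for $(H+\theta)^{-1/2},$ and of order $(\delta^{-1},\delta^{-1/2})$ for $(1-\Pi)(H+\theta)^{-1/2}.$ Composition with $K$ preserves these bounds. Since $\rho\le\theta^{3/4}\sqrt{\log n},$ inequality \eqref{Be} gives
$$
\pm(\tilde Y-\Pi\tilde Y\Pi)\le C(\log n)^{-1/2}(H+\theta).
$$
Rewrite \eqref{y} as
$$
y=-\frac\beta p(1-K)|u|^2+\beta\Big\{\frac{Kp-p}{p^2}+[K,p^{-1}]\Big\}|u|^2+\frac2p\mathrm{Re}\big(\bar u(K+\beta)u\big).
$$
The operator in braces has Schur norm $O(\e),$ and $(K+\beta)\Pi$ has $a,a'=O(\delta^2).$ Hence $\Pi\tilde Y\Pi=-\theta Y+O(\rho\e+\rho\delta^2)=-\theta Y+o(\theta).$

Finally, $H/\theta=(\kappa+o(1))A^2$ on the range of $\Pi,$ and $H/\theta\ge c\log^4n$ on its complement. The forms $\mathcal T_b,\ \mathcal R/\sqrt\theta$ and $\e^2\Op(\tilde V)/\theta$ are bounded, so their cross terms are absorbed by this bound and by \eqref{perp}. Thus there are two matrices $\Xi^\pm$ of the form \eqref{Xi} such that, for $f=Ju+f^\perp,$
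$$
\mathcal F(f)\le\langle\Xi^+\Pi u,\Pi u\rangle+o(1)\|f\|_n^2-c\log^4n\,(\|u-\Pi u\|^2+\|f^\perp\|_n^2),
$$
while $\mathcal F(Ju)\ge\langle\Xi^-u,u\rangle-o(1)\|u\|^2$ for $u=\Pi u.$ The minimax principle completes the proof.
\end{proof}

\subsection{The covariance of the sampling noise}

The factor $1-K$ in \eqref{Xi} comes from the normalization by the degrees. It suppresses scattering through small angles, and we use this to verify the hypotheses of intrinsic freeness. The symbol $\circ$ denotes the pointwise product of kernels.

\begin{lemma}\label{L4}
The matrix $Y$ has size $n_0\le CN\log^2n.$ Each summand has trace norm at most $C\delta/(D\theta).$ Moreover, $\sigma^2\le C\log^2n$ and $\sigma_1+\sigma_2\le(\log n)^{-100}.$
\end{lemma}
\begin{proof}
By (A1), $|\Pi(x,y)|\le C\e^{-d}\delta.$ This gives the first two claims and the bound for $\sigma_2.$ Since $1-K1=O(\e^2),$ the definition of $Y$ gives
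\begin{equation}\label{S}
\mathcal S(Z)=\frac{\beta^2}{n\theta^2}\big\{\Pi(\mathcal C\circ Z)\Pi+O(\e^4\|Z\|)\big\},\qquad \mathcal C=(1-K)p^{-1}(1-K).
\end{equation}
The Schur norm of $\mathcal C$ is bounded, so $\sigma^2\le C\delta/(D\theta^2)\le C\log^2n.$ By duality,
$$
\sigma_1^2\le\frac C{n\theta^2}\sup\big\{\|\Pi f\Pi\|_{HS}^2:\ f=(1-K)f_0,\ \|f_0\|_{L^2}=1\big\},
$$
where $f$ acts by multiplication.

Take $\chi\ge\mathbf 1_{[-1,1]}$ as in (A3), and put $\Pi_1=\chi((P-k)/\delta).$ Let $\alpha=\delta^{1/(q+1)},$ where we may assume $q\ge d+2.$ Let $0\le a\le1$ be a radial cutoff equal to one for $||\xi|-k|\le\alpha,$ supported in $||\xi|-k|\le2\alpha,$ with $\|a\|_{C^q}\le C\alpha^{-q}.$ Both $a(P)$ and $\Pi_1$ dominate $\Pi,$ so
$$
\|\Pi f\Pi\|_{HS}^2\le\tr(\bar f\,a(P)f\,\Pi_1)=\langle(a(P)\circ\Pi_1)f,f\rangle .
$$
Let $\mathfrak s$ be the uniform probability measure on $\{|\xi|=k\}.$ The inverse Fourier transform of $a*\mathfrak s$ is $\check a(r)j(kr).$ By (A2), (A3) and the Schur test,
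$$
a(P)\circ\Pi_1=\e^{-d}\delta\,\{c_\chi(a*\mathfrak s)(P)+O(\alpha^{-q}\delta)\}.
$$
The condition $||\xi-kv|-k|\le2\alpha$ confines the cosine of the angle between $v$ and $\xi$ to an interval of length $C\alpha/|\xi|.$ Hence $(a*\mathfrak s)(\xi)\le C(\alpha/|\xi|)^{1/2}.$ Since $1-\hat\eta$ vanishes at zero, Lemma \ref{L2} gives
$$
\|(1-K)(a*\mathfrak s)(P)(1-K)\|\le\sup\,(1-\hat\eta)^2(a*\mathfrak s)+O(\e^2)\le C\sqrt\alpha .
$$
Thus $\sigma_1^2\le C\sqrt\alpha\log^2n,$ and (H1) yields the result.
\end{proof}

Put $Z_0=\Pi(1+A^2)^{-1}.$ By (A1) and \eqref{S},
\begin{equation}\label{Z0}
|Z_0(x,y)|\le CN,\qquad \tr Z_0\le CN,\qquad \|\mathcal S(Z_0)\|\le C.
\end{equation}
We call a sequence of matrices $R\ge0$ negligible if $\tr(Z_0R)=o(N).$ In particular, $o(1)$ times the identity is negligible.

\begin{lemma}\label{L5}
Let $z\in C(SM)$ be real.

(a) If $\kappa_nA^2+[z]+R\ge0$ along a subsequence, with $R$ negligible, then $B_z\ge0.$

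(b) If $z$ is admissible, then for large $n$ the matrix $Z=(\kappa_nA^2+[z])^{-1}$ satisfies $0<Z\le CZ_0,$ and $\mathcal S(Z)=[\mathcal B\mathcal G(z)]+o(1)$ in norm.
\end{lemma}
\begin{proof}
We first show that, for $\hat f\in C_c^\infty(\mathbb R)$ and uniformly in $x,$
\begin{equation}\label{Weyl}
\frac1N\langle f(A)\Op(a)\delta_x,\Op(a_1)\delta_x\rangle=\frac1{2\pi}\int_{\mathbb R}f\ \int_{S_xM}(a\bar a_1)(x,kv)\,dv+o(1).
\end{equation}
Write $f(A)=(2\pi)^{-1}\int\hat f(t)e^{itA}dt.$ Up to a phase, $e^{itA}$ is the half-wave group at time $\ell_nt,$ where $\ell_n=\e/\sqrt\theta\to\ell.$ If only times below $t_0$ occur, \eqref{Weyl} follows from (A4) by the substitution $|\xi|=k+\sqrt\theta s$ and dominated convergence. This covers $\ell=0.$

For $\ell>0,$ it suffices to consider $x\to x_0.$ The directions at $x_0$ which loop at times between $t_0/2$ and a fixed bound form a compact null set, by (H2). Split $a$ into a part vanishing near these directions and a part which is small in $L^2(S_{x_0}M).$ For the first part, the times beyond $t_0/2$ contribute $O(\e^\infty)$ by propagation of singularities. The contribution of the second part is small, by the Cauchy--Schwarz inequality and the short-time formula applied to a majorant of $|f|.$ This proves \eqref{Weyl}.

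For $\psi\in C_c^\infty(\mathbb R\times(T^*M\setminus0)),$ put
$$
W_\psi=\int e^{-itA}\Op(\psi(t,\cdot))\,dt,\qquad \mathcal U_x\psi=N^{-1/2}W_\psi\delta_x .
$$
Let $\|\psi\|_x$ be the norm of $\psi(t,x,kv)$ in $L^2(\mathbb R\times S_xM).$ Expand $\psi$ into a rapidly convergent series of products. Then \eqref{Weyl} and Plancherel's formula give $\|\mathcal U_x\psi\|=\|\psi\|_x+o(1),$ uniformly in $x$ and on compact sets of $\psi.$ Integration by parts gives $AW_\psi=W_{-i\partial_t\psi}.$ Hence $\mathcal U_x\psi$ differs by $o(1)$ from its image under $\Pi,$ which we use from now on, and $\Pi W_\psi W_\psi^*\Pi\le CZ_0.$

For smooth $z,$ Egorov's theorem gives $\Op(z)e^{-itA}=e^{-itA}\Op(z\circ\varphi_{\ell_nt})+O(\e).$ The error is harmless, because $N^{-1/2}\|\Op(a)\delta_x\|=O(\theta^{-1/4})=o(1/\e).$ Therefore
\begin{equation}\label{int}
(\kappa_nA^2+[z])\,\mathcal U_x\psi=\mathcal U_x(B_z\psi)+o(1).
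\end{equation}

(a) Test the inequality on $\mathcal U_x\psi$ and integrate over $x.$ The contribution of $R$ is $N^{-1}\tr(R\,W_\psi W_\psi^*)=o(1).$ By \eqref{int} and uniform approximation of $z,$ we get $\int_{SM}\langle B_z\psi,\psi\rangle_{L^2(\mathbb R)}\ge0$ for all $\psi.$ By continuity, $B_z\ge0$ at every point of $SM.$

(b) By Lemma \ref{L1} and density, there are a smooth real $\omega,$ close to $u'/u,$ and $\gamma>0$ with $z\ge\kappa(\omega'+\omega^2)+\gamma.$ Compressing $(A-i\Op(\omega))(A+i\Op(\omega))\ge0$ by $\Pi,$ we get $A^2+[\omega'+\omega^2]\ge-o(1).$ Hence $\kappa_nA^2+[z]\ge\gamma/2.$ As $[z]$ is bounded, this implies $0<Z\le CZ_0.$

We claim that, uniformly in $x$ and in bounded $\zeta\in T_xM,$
\begin{equation}\label{ker}
N^{-1}Z(x,\exp_x\e\zeta)=\frac1{2\kappa}\int_{S_xM}e^{-ik\langle\zeta,v\rangle}\mathcal G(z)(x,v)\,dv+o(1).
\end{equation}
By the resolvent identity and \eqref{Z0}, we may assume that $z$ is smooth. By compactness, we may assume that $(x,\zeta)$ converges. Let $\phi\in C_c^\infty(\mathbb R)$ be an approximate identity, with $\hat\phi(s)=\int e^{-ist}\phi\,dt.$ By (A1) and $Z\le CZ_0,$ replacing $Z$ by $\hat\phi(A)^*Z\hat\phi(A)$ changes the left side of \eqref{ker} by an amount which tends to zero as $\phi$ concentrates, uniformly in $n.$ Translation by $\e\zeta$ has the symbol $e^{-i\langle\zeta,\xi\rangle}.$ Suppressing a cutoff equal to one near the shell, we thus have
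$$
N^{-1/2}\hat\phi(A)\delta_{\exp_x\e\zeta}=\mathcal U_x(\phi(t)e^{-i\langle\zeta,\xi\rangle})+o(1).
$$
Smooth compactly supported functions form a core of $B_z$ in $L^2(\mathbb R\times S_xM),$ and $Z$ is bounded. So \eqref{int} shows that the modified left side of \eqref{ker} equals $\int e^{-ik\langle\zeta,v\rangle}\langle B_z^{-1}\phi,\phi\rangle dv+o(1).$ Letting $\phi$ concentrate, we obtain \eqref{ker}.

The kernel of $\mathcal C$ is supported in $\mathrm{dist}(x,y)\le3\e.$ Up to $o(1)$ in the Schur norm, it is $p(x)^{-1}$ times the rescaled radial measure with Fourier transform $(1-\hat\eta)^2.$ Multiply it by \eqref{ker}, approximate $\mathcal G(z)$ by smooth functions, and take the principal symbol as in Lemma \ref{L2}. We get
$$
N^{-1}\Pi(\mathcal C\circ Z)\Pi=\Big[\frac1{2\kappa p}\int_{S_xM}\big(1-\hat\eta(k|v-v_1|)\big)^2\mathcal G(z)(x,v_1)\,dv_1\Big]+o(1).
$$
Since $N/(n\theta^2)\to(k/2\pi)^{d-1}(1-\ell^2)^{3/2},$ formula \eqref{S} completes the proof.
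\end{proof}

\subsection{The edge of the free model}

\begin{lemma}\label{L6}
For every real $U\in C(SM)$ and every fixed $m,$ the $m$-th largest eigenvalue of the matrix \eqref{Xi} tends to $\Lambda=\Lambda(U)$ almost surely.
\end{lemma}
\begin{proof}
Put $\Xi_0=-\kappa_nA^2+[U].$ By (B1) and Lemma \ref{L4}, the spectra of $\Xi$ and $\Xi_{\rm free}$ are at distance $o(1).$ For an admissible $z,$ the matrix $Z$ of Lemma \ref{L5} satisfies
$$
Z^{-1}+\Xi_0+\mathcal S(Z)=[U+z+\mathcal B\mathcal G(z)]+o(1).
$$
By (B3) and \eqref{Lam2}, both spectra lie below $\Lambda+o(1).$

Suppose now that, along a subsequence, fewer than $m$ eigenvalues of $\Xi$ exceed $\Lambda-4\gamma,$ where $\gamma>0$ is rational. Take $\phi\in C_c^\infty(\Lambda-4\gamma,\infty)$ with $0\le\phi\le1$ and $\phi=1$ on $[\Lambda-3\gamma,\Lambda+1].$ Changing one sample point changes $\tr\phi(\Xi)$ by at most $C\delta/(D\theta).$ By the bounded differences inequality, this trace is within $C\sqrt N\log^3n$ of its mean. Hence (B2) gives
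$$
\tr\mathbf E\phi(\Xi_{\rm free})\le N(\log n)^{-10}.
$$
Some $\lambda\in[\Lambda-3\gamma,\Lambda-2\gamma]$ is at distance at least $\gamma/(4m)$ from the spectrum of $\Xi_{\rm free}.$ The Hermitian matrix $Z=\mathbf E(\lambda-\Xi_{\rm free})^{-1}$ is bounded, and
$$
Z\ge-C\,\mathbf E\phi(\Xi_{\rm free}),\qquad Z^{-1}=\lambda-\Xi_0-\mathcal S(Z)\ge-C\log^2n .
$$
The first inequality bounds the sum of the negative eigenvalues of $Z,$ and the second keeps each of them away from zero. Their number is therefore $O(N\log^{-8}n).$ It follows that $|Z|^{-1}-Z^{-1}$ and $\mathcal S(|Z|-Z)$ are nonnegative and have trace $o(N).$ Thus
\begin{equation}\label{super}
|Z|^{-1}+\Xi_0+\mathcal S(|Z|)\le\Lambda-2\gamma+R,\qquad R\ \text{negligible}.
\end{equation}

We construct continuous functions $s_j\ge0$ on $SM,$ starting from $s_1=0,$ such that $\mathcal S(|Z|)\ge[s_j]-R_j$ with negligible $R_j.$ Given $s_j,$ put $z_j=\Lambda-\gamma-U-s_j.$ By \eqref{super},
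$$
0<|Z|^{-1}\le\kappa_nA^2+[z_j-\gamma]+R',\qquad R'\ \text{negligible}.
$$
Lemma \ref{L5}(a) gives $B_{z_j}\ge\gamma.$ By Lemma \ref{L5}(b), the matrix $Z_j=(\kappa_nA^2+[z_j])^{-1}$ is positive, and
$$
|Z|\ge(Z_j^{-1}+R')^{-1}\ge Z_j-Z_jR'Z_j .
$$
The matrix $\mathcal S(Z_jR'Z_j)$ is negligible. Indeed, \eqref{Z0} and $Z_j^2\le CZ_j\le CZ_0$ give
$$
\tr\big(Z_0\mathcal S(Z_jR'Z_j)\big)=\tr\big(\mathcal S(Z_0)Z_jR'Z_j\big)\le C\tr(Z_0R').
$$
So we may take $s_{j+1}=\mathcal B\mathcal G(z_j).$

The functions $z_j$ are bounded above uniformly in $j,$ and $B_{z_j}\ge\gamma.$ By Lemma \ref{L1}, $s_j\le C$ for all $j.$ Let $\bar z$ be the mean of $z_1,\dots,z_l.$ It is admissible, and the convexity of $\mathcal G$ gives
$$
U+\bar z+\mathcal B\mathcal G(\bar z)\le\Lambda-\gamma+\frac1l\sum_{j=1}^l(s_{j+1}-s_j)\le\Lambda-\gamma+\frac Cl .
$$
For large $l$ this contradicts \eqref{Lam2}.
\end{proof}

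\begin{proof}[Proof of Theorem \ref{T1}]
By Lemmas \ref{L3} and \ref{L6}, each of the $m+1$ largest eigenvalues of $\mathcal F$ tends to $\Lambda(b+\ell^2V+\frac{1+\beta}2\tau\ell\,\tr h).$ The eigenvalues are uniformly Lipschitz in $(b,\tau).$ So, on one event of probability one, the convergence holds for all $b$ and locally uniformly in $\tau.$ The case $b=0,\ \tau=0$ is the last claim of the theorem.

For $X\in\mathfrak M,$ put
$$
t_+=\frac{\tr X^*(L_1+L_2)X}{2m},\qquad t_-=\frac{\tr X^*(L_2-L_1)X}{2m}.
$$
We have $0\le t_+\le1+\beta+O(\theta)$ and $t_-=O(\sqrt\theta).$ Consider
$$
I(X)=\frac{t_+-1-\beta}\theta+\frac{t_-^2}{2(1+\beta)\theta}=\max_\tau\Big\{\frac{t_+-1-\beta}\theta+\frac{\tau t_-}{\sqrt\theta}-\frac{1+\beta}2\tau^2\Big\},
$$
where only bounded $\tau$ matter. By Ky Fan's principle and interlacing, the largest mean Rayleigh quotient of $\mathcal F$ over the columns of $X\in\mathfrak M$ lies between its first and its $(m+1)$-th eigenvalue. Therefore
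\begin{equation}\label{I}
\max_{X\in\mathfrak M}\Big\{I(X)+\int b\,d\nu_X\Big\}\to\mathcal E(b).
\end{equation}
Next, $|\tr X^*LX|/(\sqrt2m)=(t_+^2+t_-^2)^{1/2}.$ Maximizers of this quantity, and maximizers of $I,$ have $t_+=1+\beta+O(\theta).$ For such $X$ the quantity equals $1+\beta+\theta I(X)+O(\theta^2).$ This proves \eqref{main} and shows that $I(\mathfrak B)\to\mathcal E(0).$ Substituting $\mathfrak B$ into \eqref{I}, we get \eqref{sub}.
\end{proof}

\subsection{The biological meaning of the limit}

Below the threshold the minimax problem can be solved in closed form. With any unit vector $v,$ define
$$
\Gamma=\frac{\beta^2}{2\kappa}\Big(\frac k{2\pi}\Big)^{d-1}\int_{S^{d-1}}\big(1-\hat\eta(k|v-v_1|)\big)^2dv_1,\qquad c_\eta=3\kappa^{1/3}(\Gamma/2)^{2/3}.
$$

\begin{theorem}\label{T2}
Assume (H1) and $n\e^{d+3}\to0.$ Almost surely, the left side of \eqref{main} and the $m$-th largest eigenvalue of the normalized Laplacian both equal
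$$
1+\beta+(c_\eta+o(1))\,(n\e^d\min p)^{-2/3}.
$$
Every limit point of $\nu_{\mathfrak B}$ is supported on the set where $p$ is minimal.
\end{theorem}
\begin{proof}
Here $\ell=0,\ \theta\sim D^{-2/3}$ and $\mathcal B1=\Gamma/p.$ At a minimum point of $u$ on the fiber $S_xM,$
$$
\kappa u^{-4}+\mathcal B(u^2)\ge\kappa u^{-4}+\Gamma u^2/p\ge c_\eta\,p(x)^{-2/3}.
$$
Equality holds everywhere for $u^6=2\kappa p/\Gamma.$ Hence $\mathcal E(b)=\Lambda(b)=\max_M(b+c_\eta p^{-2/3}).$ For $b=\mathcal E(0)-c_\eta p^{-2/3}\ge0,$ inequality \eqref{sub} gives $\int b\,d\nu=0.$
\end{proof}

We now test the microscope on a hidden subpopulation. Let $x_0$ be a point where $p$ is not minimal, and let $O$ be a small open ball about it. Take a nonzero $\phi\ge0$ in $C_c^\infty(T_{x_0}M)$ and sample from the density
$$
p_r\propto p\cdot\big(1+a\,\phi(r^{-1}\exp_{x_0}^{-1}x)\big).
$$
The subpopulation has mass of order $ar^d.$ The limit $n\to\infty$ is taken first.

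\begin{theorem}\label{T3}
Assume (H1) and (H2), and fix a sufficiently small $a>0.$ For all small $r,$ almost surely, every limit point $\nu$ of $\nu_{\mathfrak B}$ satisfies
$$
\nu(O)=0\ \text{ if }\ \ell=0,\qquad \nu(O)\ge1-Cr^{3/2}\ \text{ if }\ \ell>0,
$$
where $C$ does not depend on $r.$
\end{theorem}
\begin{proof}
The first case follows from Theorem \ref{T2}. Let $\ell>0,$ and let $\lambda(U)$ be the least $\lambda$ with $B_{\lambda-U}\ge0.$ We have
\begin{equation}\label{lin}
\lambda(U)\le\Lambda(U)\le\lambda(U)+C(1+\|U\|_\infty)^{1/4}.
\end{equation}
The left inequality is clear from \eqref{Lam2}. For the right one, take $z=\lambda(U)-U+(1+\|U\|_\infty)^{1/4}$ and use Lemma \ref{L1}.

Let $V_r$ be the potential \eqref{V} for $p_r.$ It is bounded outside a ball of radius $O(r)$ about $x_0.$ In normal coordinates magnified by $1/r,$ the function $r^2V_r$ tends to $V_0=-\frac{\beta\mu}2a\Delta\phi/(1+a\phi).$ Integrating $\Delta\phi$ along parallel lines gives the Laplacian of a nonzero compactly supported function, which is negative somewhere. So, for small $a,$ the integral of $V_0$ over some line is positive. On that line, a sufficiently wide cutoff function makes the form of $\kappa\partial_t^2+V_0$ positive. By scaling, $\lambda(\ell^2V_r)\ge2cr^{-2}$ for some $c>0.$

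Choose smooth $\chi_1,\chi_2$ on $M$ with $\chi_1^2+\chi_2^2=1,$ where $\chi_1$ is supported in $O$ and $\chi_2=0$ near $x_0.$ Take a continuous $0\le b\le1$ which vanishes on the support of $\chi_1$ and equals one outside $O.$ Splitting a test function on a geodesic by $\chi_1,\chi_2$ changes its kinetic energy by $O(1).$ Hence
$$
\lambda(\ell^2V_r+cr^{-2}b)\le\max\{\lambda(\ell^2V_r),\,cr^{-2}+C\}+C\le\lambda(\ell^2V_r)+C.
$$
The terms containing $\tau$ change $\mathcal E$ by $O(1).$ By \eqref{lin}, $\mathcal E(cr^{-2}b)-\mathcal E(0)\le Cr^{-1/2}.$ Now \eqref{sub} gives $\int b\,d\nu\le Cr^{3/2}.$
\end{proof}

Theorem \ref{T1} also shows which disagreement of the modalities is rewarded. A change of local volume, $\tr h\ne0,$ can raise the maximum through the parameter $\tau.$ A volume-preserving disagreement enters only through the term $-\kappa k^2h(v,v)^2/4,$ so it lowers the potential exactly where it is present. For $\ell=0$ neither affects the limit.

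It remains to consider the indicator of \cite{K}. We measure it in the norm in which the embeddings are normalized: $\Delta_m=\|T^{1/2}(\mathfrak A-\mathfrak B)\|.$ The unweighted norm lies between $\Delta_m(\max T_{ii})^{-1/2}$ and $\Delta_m(\min T_{ii})^{-1/2}.$ The next statement needs no sampling model.

\begin{lemma}\label{L7}
Consider any two graphs on $n$ vertices with nonnegative weights and no loops. Assume that both degree matrices are at least $cT>0,$ and that $n\ge8m/c.$ Then
$$
|\Delta_m^2-2|\le\big(8\,|\tr\mathfrak A^*L\mathfrak A|/c\big)^{1/2}.
$$
\end{lemma}
\begin{proof}
Let $\vartheta=\arg\tr\mathfrak B^*L\mathfrak B\in[0,\pi/2]$ and $L_\vartheta=L_1\cos\vartheta+L_2\sin\vartheta.$ The matrix $\mathfrak B$ maximizes $\tr X^*L_\vartheta X$ on $\mathfrak M.$ So its columns span a top eigenspace of $L_\vartheta$ relative to $T$ on the hyperplane $\mathbf 1^\perp.$ The eigenvalues of $T^{-1}L_\vartheta$ lie in $[0,4],$ and their sum is at least $cn.$ Hence the $(m+1)$-th largest is at least $c/2,$ and so is the $m$-th largest on the hyperplane. It follows that
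$$
\tfrac c2\|\mathfrak B^*T\mathfrak A\|_{HS}^2\le\tr\mathfrak A^*L_\vartheta\mathfrak A\le|\tr\mathfrak A^*L\mathfrak A|.
$$
It remains to expand $(\mathfrak A-\mathfrak B)^*T(\mathfrak A-\mathfrak B).$
\end{proof}

For samples from any two fixed embeddings of $M,$ however different their metrics are, the degrees are comparable under (H1). Testing PI on the span of $m+1$ fixed smooth functions shows that the minimum is $O(\e^2).$ Hence $\Delta_m=\sqrt2+O(\e).$

\section{Conclusions}

Having reduced the coupled graph Laplacian to an intrinsically free matrix on a thin frequency shell, we have found its upper edge to second order. The single formula \eqref{Lam} covers the regime dominated by sampling noise, the regime dominated by geometry, and the whole critical window $n\e^{d+3}\asymp1.$

The formula decides when the maximum problem is a microscope. If $n\e^{d+3}\to0,$ it follows the two-thirds law and selects the least populated region. If $n\e^{d+3}$ stays away from zero, it concentrates on a small subpopulation. The normalized distance between the extremal points, in contrast, has the same limit for agreeing and for disagreeing modalities.

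Three questions are not settled here: the edge for degrees below the power of $\log n$ in (H1), the case $\ell>0$ on manifolds such as the round sphere which violate (H2), and the second-order term when the two metrics differ by a quantity of order one.

\end{document}
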